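# Sharp Guarantees for Random Forest-Distances Computed with Extremely Randomized Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forests of *Extremely Randomized Trees* (ERT) are a standard tool for defining data-dependent distances. Bicego and Cicalese proved that, under the Compactness Hypothesis, close objects remain close in the Shi and RatioRF distances. Their proof assumes that no feature is repeated along a path and that every threshold is uniform on the whole domain. In this paper we remove both assumptions and analyse the actual algorithm, which draws each threshold in the range of the training points at the node. For a class of training distributions that allows dependent features, we give matching upper and lower bounds on the best approximation constant, for every sample size $n$, dimension $d$ and depth limit. If $H\ge2$ is the effective depth, constants of the previously obtained order hold exactly when $d=\Omega(H\log n)$. With the usual depth limit, or none, the best RatioRF constant is of order $n^{\Theta(1/\sqrt d)}$. Well above the threshold we recover the earlier Shi bound and, for shallow trees, reduce the RatioRF constant from 2 to the optimal value 1. We also prove a converse.

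**Keywords:** Random Forest-distances · Extremely Randomized Trees · Compactness hypothesis

## 1 Introduction

A Random Forest (RF) [6] can be used to compare objects as well as to classify them: two objects are similar when the trees treat them alike. The Shi distance [6,15] counts the trees in which they reach different leaves, while RatioRF [4] examines every test on their two paths. When labels are unavailable, the forest is often made of *Extremely Randomized Trees* (ERT) [8], also known as Isolation Trees [13].

Much of the theory concerns simplified trees whose cuts ignore the data [2,5,14]. For one such model, Scornet [14] computed the probability that a point shares a leaf with a corner of the domain. For data-dependent trees, Ting and colleagues [16] related the induced similarity to the data density, and precise results on depths are available in one dimension [11,17]. Guha [9] bounds the stretch of a different tree distance, for trees that favour features of large range.

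The closest work is that of Bicego and Cicalese [3]. They formalized the Compactness Hypothesis [1] and bounded the two RF-distances between close objects. A later paper [18] announces a guarantee of the same form. Only its abstract was available to us, so our comparisons refer to [3]. The proofs in [3] treat every threshold as uniform on $[0,1]$. In an ERT this fails when a feature is reused. It also fails for a new feature, because deep nodes contain few points.

In this paper we determine what the actual algorithm guarantees. The main obstacle is that a threshold carries information about the extreme points of its node, so the points in a child are not an independent sample from its cell. We overcome it by prescribing the thresholds on one feature and bounding the resulting likelihood weight.

Section 2 fixes the notation, and Sect. 3 states and proves the bounds. Section 4 interprets them, and Sect. 5 discusses the assumptions.

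## 2 Background

An ERT is grown from $n\ge2$ points of $[0,1]^d$, with depth limit $h\in\{1,2,\dots,\infty\}$. A node is a leaf if it holds one point or has depth $h$. Any other node receives a test $(f,\tau)$. The feature $f$ is uniform among the $d$ features, and $\tau$ is uniform between the minimum and the maximum of that feature over the points in the node. An object $x$ goes left if $x_f<\tau$, and right otherwise. The *cell* of a node is the box of all objects that reach it.

We call a test *fresh* if no ancestor uses its feature, and *repeated* otherwise. The number of tests on the path of $x$ is $D_x$.

### 2.1 RF-Distances

Fix two objects $x,y$. A test is *discordant* if they answer it differently. Let $S$ be the set of tests on the union of their paths, and let $N$ be the number of discordant tests in $S$. In a forest of $M$ trees, the Shi distance $d^{Sh}(x,y)$ is the average of $\mathbf 1\{N\ge1\}$, and the RatioRF distance $d^{RR}(x,y)$ is the average of $N/|S|$. We also write
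$$\Delta_f=|x_f-y_f|,\qquad \Delta=\frac1d\sum_f\Delta_f .$$

## 3 Main Result

We look for the smallest factor by which an RF-distance can be bounded in terms of the closeness of two objects.

### 3.1 Step 1: The Representation

Following [3], a representation is *$(\theta,\epsilon)$-proper* for a true distance $d^*$ if $d^*(x,y)\le\epsilon$ implies $\Delta_f\le\epsilon$ for at least $(1-\theta)d$ features. For such a pair,
$$\Delta\le p:=1-(1-\theta)(1-\epsilon).$$
Under the assumptions recalled above, Theorems 1 and 2 of [3] state that, for $\delta\in(0,1]$ and $g=1-(1-p)^h$,
$$\Pr\big(d^{Sh}\ge(1+\delta)g\big)\le e^{-M\delta^2g/3},\qquad \Pr\big(d^{RR}\ge2(1+\delta)p\big)\le2e^{-Mh\delta^2p/3}.\tag{1}$$

For the actual algorithm, some condition on the training data is necessary. If the data lie inside a cube of side $\epsilon$, two opposite corners of that cube are at RF-distance 1. We use the following condition.

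**Definition 1.** *A distribution $\mu$ on $[0,1]^d$ is **$\rho$-regular** if it has a positive density $\varphi$ with $\varphi(u)\le\rho\,\varphi(v)$ whenever $u$ and $v$ differ in one coordinate.*

Examples are products of one-dimensional densities that each vary by a factor of at most $\rho$, and arbitrary mixtures of such products. Thus features may be dependent, the data may form clusters, and $\varphi$ may vary by a factor $\rho^d$.

Each tree is trained on its own $n$ independent points from a $\rho$-regular $\mu$, and $x,y$ are fixed. Subsampling from a common training set is treated in Sect. 4.1. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change between occurrences. Limits are taken with $\rho$ fixed.

### 3.2 Step 2: The Bounds

The best approximation constants are
$$L^{Sh}=\sup_{x\ne y}\frac{E[d^{Sh}(x,y)]}{\Delta},\qquad L^{RR}=\sup_{x\ne y}\frac{E[d^{RR}(x,y)]}{\Delta}.$$
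For either distance $d^R$, the Chernoff bound for $[0,1]$-valued variables gives
$$\Pr\big(d^R(x,y)\ge(1+\delta)b\big)\le e^{-M\delta^2b/3}\qquad\text{for } b\ge E[d^R(x,y)],\ \delta\in(0,1].\tag{2}$$
If $d^*(x,y)\le\epsilon$ and the representation is $(\theta,\epsilon)$-proper, we may take $b=L^Rp$. Define
$$\ell=\lceil\log_2n\rceil,\quad H=\min(h,\ell),\quad \lambda=\frac{H\ell}{d},\quad \Lambda(t)=\sum_{j=0}^{H-1}\frac{t^j}{(j!)^2},\quad k_0=\left\lfloor\frac{\ln n}{4\ln(4\sqrt\rho)}\right\rfloor .$$

**Theorem 1 (Shi distance).**

*(a) For all $n,d,h$ and every $\rho$-regular $\mu$,*
$$cH\Lambda(c\lambda)\le L^{Sh}\le CH\Lambda(C\lambda).$$

*(b) If $n\to\infty$ and $\lambda\to0$, then, uniformly in $x,y$ and in finite $h$,*
$$E[d^{Sh}(x,y)]\le(1+o(1))\big(1-(1-\Delta)^h\big).$$
*If moreover $h\le k_0$, then $L^{Sh}=(1+o(1))h$.*

**Theorem 2 (RatioRF distance).**

*(a) For all $n,d,h$ and every $\rho$-regular $\mu$,*
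$$c\Lambda(c\lambda)\le L^{RR}\le C\Lambda(C\lambda).$$

*(b) If $n\to\infty$, $\lambda\to0$ and $h\le k_0/3$, then $L^{RR}\to1$.*

*(c) Fix $\delta\in(0,3]$. In the regime of (b), eventually, for every $p\ge n^{-1/8}$ and every pair with $\Delta\le p$,*
$$\Pr\big(d^{RR}(x,y)\ge(1+\delta)p\big)\le e^{-Mh\delta^2p/13}.$$

The lower bounds use pairs whose features all differ by the same amount. They therefore apply to proper representations with $\theta=0$. The last theorem shows that distant objects remain distant.

**Theorem 3 (Converse).** *Let $h\le\min(\ell,d)$, $\eta>0$ and $x,y\in[\eta,1-\eta]^d$. There is $c'=c'(\rho,\eta)>0$ such that*
$$E[d^{Sh}(x,y)]\ge c'\min(1,h\Delta),\qquad E[d^{RR}(x,y)]\ge c'\Delta .$$

### 3.3 The Proofs

Call a random variable *flat* on an interval $J$ if it has a density on $J$ whose values are within a factor $\rho$ of each other. It then falls in $J'\subseteq J$ with probability between $|J'|/(\rho|J|)$ and $\rho|J'|/|J|$. Flatness is preserved by mixing and by conditioning on a subinterval. Given all the other coordinates of the sample, its $f$-coordinates are independent and flat on $[0,1]$.

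We begin with a single node. Below, $\|\cdot\|$ is the $L^{3/2}$ norm.

**Lemma 1.** *Take $m\ge2$ independent variables, flat on $[z-a,z+b]$, with $a,b>0$. Put $R=\max-\min$, $I=\mathbf 1\{\min<z<\max\}$, $\omega=(\max-z)/b$ and $\alpha=a/(a+b)$. For $u\in(0,1)$,*
$$\Big\|\frac IR\Big\|\le\frac C{a+b},\qquad E\Big[\frac IR\Big]\le\frac{1+C/m}{a+b},\qquad \Big\|\frac{\mathbf 1\{\omega>u\}}{\omega}\Big\|\le C\big(1+\alpha^{2/3}u^{-1/3}\big).$$

*Proof.* Rescale so that $a+b=1$. We use the identity $v^{-3/2}=1+\frac32\int_v^1w^{-5/2}dw$.

If $I=1$ and $R\le w$, the first two variables are within $w$ of $z$. This has probability at most $4\rho^2w^2$, so $E[IR^{-3/2}]\le1+12\rho^2$.

Next, $\Pr(1-R>2w)\le2(1-w/\rho)^m$, so $1-R$ has $L^3$ norm at most $C/m$. The second bound follows from $I/R\le1+(1-R)I/R$ and Hölder's inequality.

For the third, let $w\le1/2$ and $t=z+wb$. Each variable is at most $2\rho w$ times as likely to lie in $(z,t]$ as to exceed $t$. Summing over the variable that attains the maximum gives
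$$\Pr(0<\omega\le w)\le2\rho w\Pr(\text{exactly one variable exceeds }t)\le4\rho^2w(\alpha+w).$$
The last step holds because one of the first two variables must then be at most $t$. The resulting bound is trivial for $w>1/2$. Integrating it over $w\in(u,1)$ gives $E[\omega^{-3/2};\omega>u]\le1+12\rho^2(\alpha u^{-1/2}+1)$. □

Every threshold is uniform between the coordinates of two sample points, and a path has fewer than $n$ tests. Applying Lemma 1 to all pairs of points therefore gives the crude bound
$$E[\text{number of discordant tests on the path of }x]\le Cn^3\Delta.\tag{3}$$
Opposite corners of $[0,1]^d$ show that $L^{Sh},L^{RR}\ge1$. These two facts prove both parts (a) for bounded $n$. From now on $n$ exceeds a sufficiently large constant depending on $\rho$. In particular, $K:=\min(h,k_0)$ satisfies $cH\le K\le H$.

We generate the path of $x$, ignoring the depth limit, from independent uniform features $f_k$ and independent uniform $U_k\in[0,1]$. If the current node has at least two points, step $k$ uses the threshold $\tau_k=\min+U_k(\max-\min)$ and keeps the points on the side of $x$. In a *forced walk* the features are fixed, and some steps use prescribed thresholds instead.

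**Lemma 2.** *If $i$ of the steps before step $k$ are unforced, step $k$ is performed with probability at most $\pi_i:=\min(1,n^2e^{-ci})$.*

*Proof.* Let $\nu_f$ count the unforced steps before $k$ that use $f$ and have $U\in[1/4,3/4]$. Each of them multiplies the range of $f$ by at most $3/4$. So if step $k$ is performed, two sample points differ by at most $(3/4)^{\nu_f}$ in every feature $f$.

For $\nu\ge1$, two independent flat variables on $[0,1]$ are within $(3/4)^\nu$ with probability at most
$$\min\{2\rho(3/4)^\nu,\ 1-(8\rho)^{-2}\}\le\gamma^\nu,$$
for some $\gamma=\gamma(\rho)<1$. Condition on the $U$'s and expose a pair of points one coordinate at a time. A union bound over the pairs gives $n^2E[\gamma^{\sum_f\nu_f}]=n^2((1+\gamma)/2)^i$. □

In particular,
$$E[D_x]\le CH,\qquad \Pr(D_x>CH)\le1/n.\tag{4}$$

The next lemma is the central estimate.

**Lemma 3.** *Fix the features. Suppose that $f_k=f$ and that $f$ occurs $j$ times before step $k$. For every interval $J$,*
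$$\Pr(\text{step }k\text{ is performed},\ \tau_k\in J)\le A_j\,\pi_{k-1-j}^{1/6}\,|J|,\qquad A_j=C^{j+1}\Big(1+\frac{\ell}{j+1}\Big)^j .$$

*Proof.* Consider the forced walk whose thresholds on $f$ are $t_1,\dots,t_j,t_{j+1}=z$. At its $i$-th forced step, let $R_i$ be the length of the range of $f$. Let $I_i$ indicate that the step is performed and that $t_i$ lies inside that range. Multiplying conditional densities shows that, in the original walk, the joint sub-probability density of these thresholds is
$$E\Big[\prod_{i=1}^{j+1}I_i/R_i\Big].\tag{5}$$

This vanishes unless each $t_i$ with $i\le j$ cuts the current cell and leaves $z$ on the retained side. Write the $f$-side of the cell before the $i$-th forced step as $[z-a_i,z+b_i]$, so that $(a_1,b_1)=(z,1-z)$. A cut to the right of $z$ has $t_i=z+u_ib_i$ with $u_i\in(0,1)$, and leads to $(a_i,u_ib_i)$. We use this notation throughout. For a cut to the left, reflect the interval and exchange $a_i$ and $b_i$.

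*Bounding the weight.* Define $\omega_i,\alpha_i$ as in Lemma 1, and put
$$Z_i=\frac{\mathbf 1\{\omega_i>u_i\}}{\omega_ib_i}\quad(i\le j),\qquad Z_{j+1}=\frac{I_{j+1}}{R_{j+1}},$$
with $Z_i=0$ if the step is not performed. When all $I_i$ equal 1, the point $z$ lies in all the ranges, so $R_i\ge\omega_ib_i$. Hence (5) is at most $E[\mathbf 1_{\mathcal E}\prod_iZ_i]$. Here $\mathcal E$ is the event that step $k$ is performed and the sample has $f$-coordinates on both sides of $z$.

Condition on the $U$'s and on all coordinates other than $f$. At each forced step, reveal which points are discarded, together with their $f$-coordinates. The unforced steps are determined by this information. Each history imposes separate constraints on the individual points. So, before the $i$-th forced step, the points of the node are known, and their $f$-coordinates are independent and flat on $[z-a_i,z+b_i]$.

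For $i\le j$, the variable $Z_i$ is determined by what is revealed up to and including that step, since it is nonzero only if the extreme point is discarded. We may therefore apply Lemma 1 successively, starting from the last factor. Hölder's inequality then bounds (5) by
$$\Pr(\mathcal E)^{1/3}\,\frac{C^{j+1}}{a_{j+1}+b_{j+1}}\prod_{i\le j}\frac{1+\alpha_i^{2/3}u_i^{-1/3}}{b_i}.\tag{6}$$
Let $\zeta=\min(z,1-z)$ and $s\in(0,1/6]$. Both $\pi_{k-1-j}$ and $\rho n\zeta$ bound $\Pr(\mathcal E)$. Thus $\Pr(\mathcal E)^{1/3}\le\pi_{k-1-j}^{1/6}(\rho n\zeta)^s$, whatever $t_1,\dots,t_j$ are.

*Integrating the earlier thresholds.* Put $V(a,b)=(a+b)^{2s-1}(ab)^{-s}$, so that $V(a,b)\ge1/(a+b)$. The ratio $r=(a+ub)/(a+b)$ satisfies $1\ge r\ge\max(\alpha,u)\ge\alpha^{2/3}u^{1/3}$. Therefore
$$\frac{V(a,ub)}{V(a,b)}=r^{2s-1}u^{-s}\le\min\big(u^{s-1},\ \alpha^{-2/3}u^{-1/3-s}\big),$$
and
$$\int_0^1(1+\alpha^{2/3}u^{-1/3})V(a,ub)\,du\le\Big(\frac1s+\frac1{1/3-s}\Big)V(a,b)\le\frac2sV(a,b).$$
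Integrate (6) over $t_j,\dots,t_1$, using $dt_i=b_i\,du_i$ and summing over the two sides of $z$. The density of $\tau_k$ at $z$ is at most
$$C^{j+1}(4/s)^j\,V(z,1-z)\,(\rho n\zeta)^s\,\pi_{k-1-j}^{1/6}\le C^{j+1}(4/s)^j(2\rho n)^s\,\pi_{k-1-j}^{1/6}.$$
The choice $s=\min(1/6,(j+1)/\ell)$ completes the proof. □

Let $m_k$ be the number of points in the $k$-th node of the path of $x$. Let $r_k$ be the probability that the $k$-th test on this path exists, is repeated and is discordant.

**Lemma 4.** *(i) For every event $G$ determined by the first $k-1$ tests on the path,*
$$\Pr(G,\ \text{test }k\text{ is fresh and discordant})\le\Delta\,E\big[\mathbf 1_G\mathbf 1\{k\le D_x\}(1+C/m_k)\big].$$
*(ii) There is $C_0=C_0(\rho)$ such that $\Gamma=\Lambda(C_0\lambda)-1$ satisfies*
$$\sum_kr_k\le H\Gamma\Delta,\qquad\sum_k\frac{r_k}{k}\le\Gamma\Delta .$$

*Proof.* (i) While $f$ is unused, the path does not depend on the $f$-coordinates. Condition on everything else that determines the first $k-1$ steps, and apply the second bound of Lemma 1. Then integrate over an interval of length $\Delta_f$ and average over $f$.

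(ii) Sum Lemma 3 over $f$ and over the positions of its $j$ earlier occurrences:
$$r_k\le\Delta\sum_{j=1}^{k-1}\binom{k-1}{j}d^{-j}A_j\pi_{k-1-j}^{1/6}.\tag{7}$$
We claim that
$$B_j:=\sum_{0\le i<h}\binom{i+j}{j}\pi_i^{1/6}\le C^{j+1}\Big(1+\frac H{j+1}\Big)^{j+1}.$$
If $h\le\ell$, this follows from $B_j\le\binom{h+j}{j+1}$. Otherwise take $s$ as at the end of Lemma 3. Then $\pi_i^{1/6}\le n^{2s}e^{-csi}$, so $B_j\le n^{2s}(1-e^{-cs})^{-j-1}$, which gives the claim.

Since $\binom{i+j}{j}/(i+j+1)\le\binom{i+j-1}{j-1}$, we obtain
$$\sum_kr_k\le\Delta\sum_{1\le j<h}d^{-j}A_jB_j,\qquad\sum_k\frac{r_k}k\le\Delta\sum_{1\le j<h}d^{-j}A_jB_{j-1}.$$
For $1\le j<H$ we have $A_j\le(C\ell/j)^j$, while $B_j/H$ and $B_{j-1}$ are at most $(CH/j)^j$. The corresponding terms are at most $H(C\lambda)^j/(j!)^2$ and $(C\lambda)^j/(j!)^2$. This settles the case $h\le\ell$.

If $h>\ell$, there are also terms with $j\ge H=\ell$, each at most $(C_1/d)^j$ for some $C_1=C_1(\rho)$. When $d\ge2C_1$ they sum to at most $C\lambda$, which is absorbed by enlarging $C_0$. When $d<2C_1$ we use (3) instead. Indeed, the last term of $\Lambda(C_0\lambda)$ is at least $(C_0/d)^{\ell-1}$, which exceeds $Cn^3$ for large $C_0$. □

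The *ideal tree* is the uniform tree of [14]: it is complete, and each threshold is uniform on the chosen side of the cell. It describes the top of an ERT.

**Lemma 5.** *(i) An ERT without depth limit can be coupled with the ideal tree so that their first $k_0$ levels coincide with probability at least $1-n^{-1/4}$.*

*(ii) Consider a walk with one forced step $k<k_0$, which is fresh and retains a side of length at least $1/2$. It performs $k_0$ steps with probability at least $1-n^{-1/4}$.*

*Proof.* (i) Fix the tests of a complete tree of height $k_0$. If the sample meets all its leaf cells, every threshold lies in the range of its node, and this range is no longer than the side of the cell. So the ERT density of these tests is at least their ideal density times the probability of meeting all leaf cells. It therefore suffices to bound the probability that an independent sample misses a leaf cell of the ideal tree.

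A given leaf cell $Q$ has $\mu(Q)\ge\prod_{i\le k_0}(W_i/\rho)$, where the retained fractions $W_i$ are independent and uniform. Since $e^{-v}\le v^{-1/2}$, it is missed with probability at most $n^{-1/2}(2\sqrt\rho)^{k_0}$. Summing over the $2^{k_0}$ cells gives at most $n^{-1/4}$.

(ii) Apply the same argument to the tree that uses $f_i$ throughout level $i$ and, at level $k$, uses the forced threshold and keeps only the retained side. That level contributes $\sqrt{2\rho}$ in place of $2\sqrt\rho$. □

The last lemma removes the factor 2 in (1). Put $\psi(t)=e^t-1-t$.

**Lemma 6.** *In a complete random tree of height $h$, reveal the tests on the path of $x$ in order, and then the remaining tests on the path of $y$. Suppose that some discordant tests are marked as they are revealed, and that each test is marked with conditional probability at most $p$. Let $Y$ be $h/|S|$ times the number of marks. Then*
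$$E[Y]\le hp,\qquad E[e^{tY}]\le\exp\big(hp(t+2\psi(t))\big)\quad(t\ge0).$$

*Proof.* Let $\xi_v$ indicate a mark at $v$, let $q_v$ be its conditional probability, and put $W=\sum_{v\in S}(\xi_v-q_v)$. This is a sum of at most $2h$ martingale differences, so $E[W]=0$ and $E[e^{tW}]\le e^{2hp\psi(t)}$.

After the first discordant test, $|S|$ is known, so $(\xi_v-q_v)/|S|$ has conditional mean zero. If $v$ is the $k$-th test and no earlier one is discordant, then $|S|\le2h-k$, with equality when $\xi_v=1$. In this case the conditional mean is at most zero.

With $w=h/|S|\le1$, we thus have $E[wW]\le0$ and $Y\le hp+wW$. Finally, $\psi(twW)\le\psi(tW)$ gives $E[e^{twW}]\le1+E[\psi(tW)]=E[e^{tW}]$. □

*Proof (Theorem 1).* Lemma 4 and (4) give $E[d^{Sh}]\le CH(1+\Gamma)\Delta$, which is the upper bound in (a).

*Lower bound in (a).* Take $x=0$ and $y=(\epsilon,\dots,\epsilon)$, with $\epsilon=n^{-1/8}$ and $\beta=\ln(1/\epsilon)$. In the ideal tree, $\nu$ cuts on one feature include a discordant one when a product of $\nu$ uniform variables is at most $\epsilon$. As in [14, Proposition 6], this has probability
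$$q(\nu)=\epsilon\sum_{i<\nu}\beta^i/i!.$$
The numbers $\nu_f$ of uses of the features in $K$ steps are multinomial. By negative association [12], $E\prod_f\phi(\nu_f)\le\prod_fE\phi(\nu_f)$ for every nonnegative nonincreasing $\phi$. Hence the first $K$ ideal levels separate the pair with probability at least
$$1-(1-Eq(\nu_1))^d\ge\tfrac12\min(1,d\,Eq(\nu_1)).\tag{8}$$

Let $t=\sigma^2\lambda$ for a small constant $\sigma=\sigma(\rho)$, and let $j=\min(\lfloor\sqrt t\rfloor,H-1)$. This index maximizes $t^j/(j!)^2$ among $j<H$, so $\Lambda(t/2)\le2t^j/(j!)^2$. Since $j\le\sigma\ell$, we have $j+1\le K$. Also $K/((j+1)d)\le1/\sigma$, because either $j+1=H$ or $j+1>\sigma H/\sqrt d$.

Split the $K$ steps into $j+1$ blocks of at least $K/(2(j+1))$ steps. Independently, each block uses feature 1 with probability at least $\sigma K/(4(j+1)d)$. Using $(j+1)^{j+1}\le(2e)^{j+1}j!$, we get
$$d\,Eq(\nu_1)\ge d\epsilon\frac{\beta^j}{j!}\Big(\frac{\sigma K}{4(j+1)d}\Big)^{j+1}\ge\frac{\epsilon\sigma K}{8e\,(j!)^2}\Big(\frac{\sigma K\beta}{8ed}\Big)^j\ge c\,\epsilon H\Lambda(t/2).$$
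The last step holds for small $\sigma$ because $K\beta/d\ge c\lambda$.

For small $\sigma$ and large $n$, we also have $\epsilon H\Lambda(t/2)\le n^{-1/8}\ell e^{2\sigma\ell}\le1$, so the minimum in (8) causes no loss. The coupling error in Lemma 5 is $\epsilon^2$, which is negligible. Therefore
$$E[d^{Sh}(x,y)]\ge c\,\epsilon H\Lambda(c\lambda).\tag{9}$$

*Part (b).* Let $g_k$ be the probability that one of the first $k$ tests on the path of $x$ is discordant. By Lemma 4,
$$g_k-g_{k-1}\le\Delta(1-g_{k-1})+C\Delta\,E\big[\mathbf 1\{k\le D_x\}/m_k\big]+r_k .$$
It follows that
$$g_h\le1-(1-\Delta)^h+C\Delta\,E\sum_{k\le D_x}\frac1{m_k}+H\Gamma\Delta .$$
Here $\Gamma\to0$, and the expected sum is $o(h)$. Indeed, if $h>k_0/2$, the sum is at most $\ln(h+1)$, because the $m_k\ge2$ strictly decrease. If $h\le k_0/2$, Lemma 5 shows that all these $m_k$ are at least $2^{k_0/2}$, except with probability $n^{-1/4}$.

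The error is thus at most $\chi h\Delta$ with $\chi\to0$. We have $1-(1-\Delta)^h\ge h\Delta/(1+h\Delta)$. If $h\Delta\le\chi^{-1/2}$, the relative error is at most $\chi+\sqrt\chi$. Otherwise $1-(1-\Delta)^h\ge1-\sqrt\chi$, and $g_h\le1$ suffices.

Finally, for the pair used in (9), each ideal test is discordant with conditional probability at least $\epsilon$. For $h\le k_0$ this gives $E[d^{Sh}]\ge1-(1-\epsilon)^h-\epsilon^2=(1-o(1))h\epsilon$. □

*Proof (Theorem 2).* By (4), $|S|\le CH$ except with probability $2/n$. The lower bound in (a) then follows from (9).

*Upper bound in (a).* Write $N=N^\circ+N^r$, counting fresh and repeated discordant tests respectively. If a path has a $k$-th test, then $|S|\ge k$. Lemma 4, applied to both paths, gives
$$E[N^r/|S|]\le2\Gamma\Delta,\qquad E[N^\circ]\le CH\Delta .$$
Let $\mathcal B=\{|S|<K,\ N^\circ\ge1\}$. Then
$$E[d^{RR}]\le2\Gamma\Delta+E[N^\circ]/K+\Pr(\mathcal B),\tag{10}$$
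so it suffices to prove
$$\Pr(\mathcal B)\le C\ell^2n^{-1/12}(1+\Gamma)\Delta.\tag{11}$$
If $\Delta\ge n^{-1/8}$, this follows from $\Pr(\mathcal B)\le n^{-1/4}$. Assume $\Delta<n^{-1/8}$. There are two ways for $\mathcal B$ to occur.

First, the test that separates $x$ and $y$ may be fresh, at a step $k<K$. Its threshold $z$ leaves one of the two objects on a side of length at least $1/2$, and that object's path has fewer than $K$ tests. Fix the features and force the threshold $z$. As in (5), the density of this event is at most $E[(I/R)\mathbf 1\{\text{the walk has fewer than }K\text{ steps}\}]$. By Hölder's inequality and Lemmas 1 and 5(ii), this is at most $Cn^{-1/12}$. This case contributes at most $CKn^{-1/12}\Delta$.

Second, a fresh discordant test may follow an earlier discordant one. By Lemma 4(i), the expected number of such tests in the first $K$ steps of the two paths is at most
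$$CK\Delta\,E[d^{Sh}]\le C\ell^2(1+\Gamma)n^{-1/8}\Delta.\tag{12}$$
This proves (11).

*Part (b).* Now $K=h$ and $\Gamma\to0$. If $\Delta<n^{-1/8}$, then (12) and Theorem 1(b) give $E[N^\circ]\le E[d^{Sh}]+o(\Delta)\le(1+o(1))h\Delta$, and (10) applies.

If $\Delta\ge n^{-1/8}$, mark the fresh discordant tests of the ideal tree. Lemma 6 applies with $p=\Delta$. By Lemma 5, the ERT satisfies $E[N^\circ/|S|]\le\Delta+n^{-1/4}=(1+o(1))\Delta$. Since $L^{RR}\ge1$, part (b) follows.

*Part (c).* We first show that $E[e^{vN^r}]\le1+o(h\Delta)$ for fixed $v>0$. Let $N_x^r$ count the repeated discordant tests on the path of $x$, and let $T$ count the repetitions in $f_1,\dots,f_h$. Then $e^{vN^r_x}-1\le vN^r_xe^{vT}$. Given that a feature occupies $j+1$ specified positions,
$$E[e^{vT}]\le e^{v(j+1)}(1+e^vh/d)^h\le e^{v(j+1)}\exp(e^v\lambda).$$
Lemma 3 holds for each fixed feature sequence, so we may insert this factor in (7). Summing as in Lemma 4 gives $E[N_x^re^{vT}]=O(\lambda h\Delta)$. The Cauchy–Schwarz inequality combines the two paths.

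Take $t=\ln(1+\delta/2)<1$ and $Y=hN^\circ/|S|\le h$. If the tree is complete, then $hN/|S|\le Y+N^r$. Since $h\le k_0/3\le(\ln n)/16$, failure of the coupling in Lemma 5 adds at most $n^{-1/4}e^h=o(p)$ to the expectations of $e^{tY}$ and $e^{thN/(2|S|)}$. The Cauchy–Schwarz inequality and Lemma 6 now give
$$E\big[e^{thN/(2|S|)}\big]\le\exp\big(hp\,(t/2+\psi(t)+o(1))\big).$$
Moreover,
$$t\delta-2\psi(t)=(2+\delta)\ln(1+\delta/2)-\delta\ge\frac{\delta^2}{4+2\delta/3}\ge\frac{\delta^2}6.\tag{13}$$
Markov's inequality for the $M$ independent trees bounds the probability in (c) by $\exp(-Mhp(\delta^2/12-o(1)))$. □

*Proof (Theorem 3).* At an internal node where $f$ is unused, the range of $f$ contains $[\eta,1-\eta]$ with conditional probability at least $(\eta/\rho)^2$. So the test uses $f$ and is discordant with conditional probability at least $(\eta/\rho)^2\Delta_f/d$. For bounded $n$, the root alone proves both claims.

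For large $n$, let $k\le\lceil K/4\rceil$. Feature $f$ occurs before step $k$ with probability at most $1/4$. By Lemma 5, test $k$ is missing with probability at most $1/4$. Summing over $f$ and $k$ gives $E[N]\ge c'h\Delta$, and $|S|\le2h$ yields the RatioRF bound.

For the Shi bound we may assume $E[d^{Sh}]\le1/4$. Requiring also that no earlier test is discordant then leaves probability at least $1/4$. The resulting separation events are disjoint, so $E[d^{Sh}]\ge c'h\Delta$. □

## 4 Understanding the Bounds

### 4.1 The Number of Trees M

By (2), a failure probability $P^*$ at level $(1+\delta)b$ is guaranteed by $M\ge3\ln(1/P^*)/(\delta^2b)$ trees. In the regime of Theorem 2(c), RatioRF needs only $M\ge13\ln(1/P^*)/(\delta^2hp)$ at level $(1+\delta)p$.

In practice, the trees use independent random $n$-subsets of one sample of size $n'$. Their conditional mean is then a U-statistic. By Hoeffding [10, Sect. 5], its moment generating function is at most that of an average of $\lfloor n'/n\rfloor$ independent copies of its kernel. Apply the Chernoff bound to this statistic at level $(1+\delta/2)b$, and then to the trees given the sample. This replaces (2) by
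$$\Pr\big(d^R\ge(1+\delta)b\big)\le e^{-\lfloor n'/n\rfloor\delta^2b/12}+e^{-M\delta^2b/18}.$$
If $x$ and $y$ are themselves two specified members of the sample, a subset avoids both with probability at least $1-2n/n'$. The upper bounds on the expectations then increase by at most $2n/n'$.

### 4.2 The Approximation Constant

For $H\ge2$ we have $1+t\le\Lambda(t)\le e^{2\sqrt t}$. Consequently,
$$L^{Sh}=O(H)\iff L^{RR}=O(1)\iff d=\Omega(H\log n).$$
It is not enough that repeated features be unlikely. With $h=2$ and $d\approx\sqrt{\log n}$, the probability of a repetition tends to zero, yet both constants diverge.

For $h\ge\ell$ we have $\lambda=\ell^2/d$. For $t\le\ell^2$, the term $j=\lfloor\sqrt t/2\rfloor$ gives $\Lambda(t)\ge2^{\sqrt t}/4$. So, with the usual depth limit or with fully grown trees, both $L^{RR}$ and $L^{Sh}/\ell$ lie between
$$c\,n^{c/\sqrt d}\qquad\text{and}\qquad C\,n^{C/\sqrt d}.$$
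In every regime, the bounds for RatioRF are smaller than those for Shi by the factor $H$.

### 4.3 Comparison with the Earlier Bounds

**Shi Distance.** When $n\to\infty$ and $\lambda\to0$, Theorem 1(b) and (2) establish the first bound in (1) for the actual algorithm, up to a factor $1+o(1)$ in the level.

**RatioRF Distance.** Theorem 2(c) halves the level in (1). Replacing $\delta$ by $1+2\delta$ shows that it also has a larger exponent at the old level.

The same improvement holds without asymptotics in the model underlying (1), where features are independent and thresholds are uniform on $[0,1]$. Mark all discordant tests in Lemma 6 and use (13). For all finite $h$, all $p$ and all $\delta\in(0,3]$, this gives
$$\Pr\big(d^{RR}\ge(1+\delta)p\big)\le e^{-Mh\delta^2p/6}.$$

## 5 Discussion and Final Remarks

An extension to repeated features is sketched in [3, Eqs. (37)–(38)], but it does not hold for all pairs. For $d=1$, $h=2$ and $\theta=0$ it gives $E[d^{Sh}]\le4\epsilon$. The ideal tree separates $0$ from $\epsilon$ with probability $q(2)=\epsilon(1+\ln(1/\epsilon))$, and by Lemma 5 so does an ERT in the limit $n\to\infty$. This logarithm is the source of the factor $\log n$ in our threshold.

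Regularity of the training data can be dropped if the objects are random instead. The following argument counts the cells met by a line, as in the analysis of partial match queries [7].

**Proposition 1.** *Fix any training set and a finite $h$. Let $(x,y)$ be a random pair, independent of the tree, with $\Delta_f\le\epsilon$ for at least $(1-\theta)d$ features. Suppose that each coordinate of $x$ has density at most $\kappa$ given the other coordinates of $x$. Then*
$$E[d^{Sh}(x,y)]\le\theta h+2\kappa\epsilon d\big((1+1/d)^h-1\big).$$

*Proof.* The path of $x$ tests a feature with $\Delta_f>\epsilon$ with probability at most $\theta h$. Any other separation requires a threshold on some $f$ within $\epsilon$ of $x_f$.

Fix $f$ and the line through $x$ in direction $f$. A cell meeting this line has at most two children meeting it if it is cut on $f$, and one otherwise. So the expected number of such cells at depth $k$ is at most $(1+1/d)^k$. In total they carry at most $(1+1/d)^h-1$ tests on $f$ in expectation. Given the tree and the line, each of these thresholds is within $\epsilon$ of $x_f$ with probability at most $2\kappa\epsilon$. Summing over $f$ completes the proof. □

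For such objects, $d\ge h$ already gives a bound of order $h(\theta+\kappa\epsilon)$.

Two limitations remain. The constants are not optimized, so the theorems describe how the guarantees scale and do not give useful numerical values at $n=256$. Also, the exact RatioRF constant and the factor $h$ in its tail exponent are proved only for $h\le k_0/3$, the latter for $p\ge n^{-1/8}$. Determining the limit of $L^{RR}$ for deeper trees is left open.

## References

1. Arkadev, A.G., Braverman, E.M.: Teaching Computers to Recognize Patterns. Academic Press (1967)
2. Arlot, S., Genuer, R.: Analysis of purely random forests bias. arXiv:1407.3939 (2014)
3. Bicego, M., Cicalese, F.: On the good behaviour of extremely randomized trees in random forest-distance computation. In: ECML PKDD 2023, LNAI 14172, pp. 645–660 (2023)
4. Bicego, M., Cicalese, F., Mensi, A.: RatioRF: a novel measure for random forest clustering based on the Tversky's ratio model. IEEE Trans. Knowl. Data Eng. **35**(1), 830–841 (2023)
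5. Breiman, L.: Some infinity theory for predictor ensembles. Tech. Rep. 577, UC Berkeley (2000)
6. Breiman, L.: Random forests. Mach. Learn. **45**, 5–32 (2001)
7. Duch, A., Estivill-Castro, V., Martínez, C.: Randomized K-dimensional binary search trees. In: ISAAC 1998, LNCS 1533 (1998)
8. Geurts, P., Ernst, D., Wehenkel, L.: Extremely randomized trees. Mach. Learn. **63**(1), 3–42 (2006)
9. Guha, S.: Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548 (2026)
10. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
11. Jain, S., Seth, A., Tomar, Y.: Corrected mean depths and pairwise score fluctuations in isolation trees. arXiv:2611.41656 (2026)
12. Joag-Dev, K., Proschan, F.: Negative association of random variables with applications. Ann. Stat. **11**(1), 286–295 (1983)
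13. Liu, F.T., Ting, K.M., Zhou, Z.H.: Isolation forest. In: ICDM 2008, pp. 413–422 (2008)
14. Scornet, E.: Random forests and kernel methods. IEEE Trans. Inf. Theory **62**(3), 1485–1500 (2016). Numbering as in arXiv:1502.03836
15. Shi, T., Horvath, S.: Unsupervised learning with random forest predictors. J. Comput. Graph. Stat. **15**(1), 118–138 (2006)
16. Ting, K.M., Zhu, Y., Zhou, Z.H.: Isolation kernel and its effect on SVM. In: KDD 2018, pp. 2329–2337 (2018)
17. Zheng, Q.C., Zhang, S.Q., Lyu, S.H., Jiang, Y., Zhou, Z.H.: Theoretical investigation on inductive bias of isolation forest. arXiv:2505.12825 (2025)
18. A theoretical characterization of the good properties of extremely randomized trees (title abridged). University of Verona repository, https://iris.univr.it/handle/11562/1201788
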